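\documentclass[aps,pra,onecolumn,notitlepage,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Ha}{\mathrm{H}}
\newcommand{\En}{\mathrm{E}}

\begin{document}

\title{A Short Proof of Worst-Case Bounds for\\
Distributed Inner Product Estimation with Local Randomized Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

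\begin{abstract}
Huang, Wang, and Xu showed that two parties can estimate the inner product of
arbitrary $n$-qubit states from $O(\sqrt{4^n})$ copies with local Haar
measurements, and from $O(\sqrt{5.25^n})$ copies with local Clifford
measurements. Their Haar bound rests on a numerically found chain of
semidefinite inequalities. We prove both results by one elementary induction
on the number of qubits, which can be checked by hand. The induction also
gives better constants. It bounds the Haar fourth moment by $(5/4)^n$, so
$O(\sqrt{3.75^n})$ copies suffice. It shows that the maximal Clifford fourth
moment is exactly $(3/2)^n$, which answers a question of those authors and
gives $O(\sqrt{4.5^n})$ copies.
\end{abstract}

\maketitle

\section{Introduction}

In distributed inner product estimation (DIPE), Alice holds copies of an
unknown $n$-qubit state $\rho$, Bob holds copies of another state $\sigma$,
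and they must estimate $\tr[\rho\sigma]$ while exchanging only classical
messages. Anshu, Landau, and Liu~\cite{anshu} determined the optimal number of
copies when each party may measure arbitrarily. The protocol of Elben
\emph{et al.}~\cite{elben} needs only \emph{local randomized measurements
(LRM)}, in which both parties apply the same random single-qubit rotations
before reading out the qubits. The difficulty in analyzing it is a fourth
moment, which must be bounded for inputs entangled across all $n$ qubits.

Wu \emph{et al.}~\cite{wu} gave a bound of $O(\sqrt{6^n})$ copies for general
pairs under local Haar sampling. Zheng \emph{et al.}~\cite[Thm.~13]{zheng}
obtained $O(\sqrt{4.5^n})$ under local Clifford sampling for identical product
stabilizer states. Acharya \emph{et al.}~\cite{acharya} applied
hypercontractivity to the Pauli sum behind the Clifford fourth moment in their
study of Pauli shadows. The closest work, and the strongest known to us, is
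that of Huang, Wang, and Xu~\cite{hwx}. Their Thm.~6 bounds the Haar fourth
moment by $(4/3)^n$, and their Appx.~D\,3 lowers the base to $1.26782$. The
proof is a nine-step chain of partial transpositions and operator
inequalities. Its 80 coefficients were found numerically, and it is verified
through the leading principal minors of 18 matrices of size $16\times16$.
Their Thm.~3 bounds the Clifford fourth moment by $(7/4)^n$ through a
third-moment estimate, and by $(3/2)^n$ for identical stabilizer states
through a separate case analysis of isotropic subspaces.

Here we derive all these bounds in three steps. First, the Cauchy--Schwarz
inequality bounds the variance by the second and fourth moments alone. Second,
we replace the one-site observable by a positive operator, which can only
increase the fourth moment. Third, we use positivity to remove one qubit at a
time, leaving a scalar inequality for two Bloch vectors.
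Tab.~\ref{tab:summary} lists the resulting bounds.

The proof invokes no earlier theorem on DIPE, but it borrows several ideas.
Majorizing a one-site operator by a positive one before taking tensor powers
is a device of Ref.~\cite{hwx}. Conditioning on one tensor factor and applying
the known bound to the rest is the usual way to prove multiplicativity for
entanglement-breaking maps~\cite{king}, entrywise positive maps~\cite{knr},
nonnegative states~\cite{zch}, and separable measurements~\cite{hm}. Writing a
kernel statistic as an inner product of empirical means is standard in
statistics~\cite{gretton}. Our contribution is the choice of the positive
operator and the two one-site estimates that let such an induction close.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{9pt}
\begin{tabular}{llll}
\toprule
\textbf{Ensemble} & \textbf{Fourth moment} & \textbf{Copies} & \textbf{Source}\\
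\midrule
Single-qubit Clifford & $(7/4)^n$ & $O(\sqrt{5.25^n})$ & \cite[Thm.~3, Cor.~4]{hwx}\\
Single-qubit Haar & $(4/3)^n$ & $O(\sqrt{4^n})$ & \cite[Thm.~6]{hwx}\\
Single-qubit Haar & $1.26782^n$ & $O(\sqrt{3.80346^n})$ & \cite[Appx.~D\,3]{hwx}\\
\midrule
Single-qubit Clifford & $(3/2)^n$, attained & $O(\sqrt{4.5^n})$ & Thm.~\ref{thm:clifford}\\
Single-qubit Haar & $(5/4)^n$ & $O(\sqrt{3.75^n})$ & Thm.~\ref{thm:haar}\\
\bottomrule
\end{tabular}
\caption{\textbf{Upper bounds valid for all input pairs.} Copies are counted
per party at fixed error and failure probability. The last two rows are proved
here.}
\label{tab:summary}
\end{table}

\textbf{Organization.} Sec.~\ref{sec:framework} defines the estimator and
reduces its analysis to the fourth moment. Sec.~\ref{sec:main} states the
inductive bound and its consequences for the two ensembles. The proofs are in
Appxs.~\ref{app:framework}--\ref{app:ensembles}.

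\textbf{Notation and conventions.} Site $\ell$ consists of Alice's qubit
$A_\ell$ and Bob's qubit $B_\ell$, and tensor factors are regrouped by site
when needed. The identity is $\bI$, the swap of the two qubits of a site is
$\bF$, and $\succeq$ is the positive semidefinite order. For
$d,e\in\mathbb R^3$ we put $P_d:=d_1X+d_2Y+d_3Z$ and $P_{de}:=P_d\ox P_e$,
where $X,Y,Z$ are the Pauli matrices. The component of $a\in\mathbb R^3$ along
a unit vector $d$ is $a_d:=a\cdot d$. The symbols $\bE$ and $\Var$ stand for
mean and variance.

\section{DIPE with Local Randomized Measurements}\label{sec:framework}

A measurement setting is a unitary $U=U_1\ox\cdots\ox U_n$ with independent
factors. They are drawn uniformly from the single-qubit Clifford group
($\En=\Cl$) or from the single-qubit Haar measure ($\En=\Ha$). Each party
applies $U$ to $N_M$ copies and measures them in the computational basis. From
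Alice's outcomes $\bm s_j$ and Bob's outcomes $\bm t_k$ they
compute~\cite{elben}
\begin{equation}
X_M:=\frac1{N_M^2}\sum_{j,k=1}^{N_M}f(\bm s_j,\bm t_k),
\qquad
f(\bm s,\bm t):=\prod_{\ell=1}^n\bigl(3\delta_{s_\ell,t_\ell}-1\bigr).
\end{equation}
The estimator $\widehat X$ is the mean of $X_M$ over $N_U$ independent
settings, and it uses $N=N_UN_M$ copies per party. Given $0<\ve,\delta<1$, the
goal is
\begin{equation}\label{eq:goal}
\bP\bigl(|\widehat X-\tr[\rho\sigma]|\ge\ve\bigr)\le\delta
\qquad\text{for all }\rho,\sigma.
\end{equation}

A single-qubit sample $V$ determines an orthonormal frame $(x,y,z)$ of
$\mathbb R^3$ through $V^\dagger XV=P_x$, $V^\dagger YV=P_y$, and
$V^\dagger ZV=P_z$. Some Clifford unitary permutes $X,Y,Z$ cyclically, so in
both ensembles $(y,z,x)$ has the same law as $(x,y,z)$. We call this
\emph{cyclic symmetry}. Under Haar sampling the frame is uniform among all
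right-handed frames.

Since $3\delta_{s,t}-1=\frac12+\frac32(-1)^{s+t}$, the number
$f(\bm s,\bm t)$ is the measured value of $O_1\ox\cdots\ox O_n$, where the
$O_\ell$ are independent copies of
\begin{equation}\label{eq:O}
O:=\tfrac12\bI+\tfrac32P_{zz}=\bF+Q,
\qquad
Q:=P_{zz}-\tfrac12(P_{xx}+P_{yy}).
\end{equation}
Here we used $\bF=\frac12(\bI+P_{xx}+P_{yy}+P_{zz})$. Cyclic symmetry gives
$\bE[Q]=0$, so $\bE[O]=\bF$ and $\bE[X_M]=\tr[\rho\sigma]$. From $O^2=2\bI+O$
we recover the known second-moment bound~\cite{zheng}
\begin{equation}\label{eq:second}
\bE[f(\bm s,\bm t)^2]=\tr\bigl[(2\bI+\bF)^{\ox n}(\rho\ox\sigma)\bigr]\le3^n .
\end{equation}
The \emph{fourth moment} is defined as in Ref.~\cite{hwx}. With
$R_{4,\En}:=\bE[O\ox O]$, it is
\begin{equation}\label{eq:B}
B_{n,\En}(\rho,\sigma)
:=\bE\Bigl[\tr\bigl[(O_1\ox\cdots\ox O_n)(\rho\ox\sigma)\bigr]^2\Bigr]
=\tr\bigl[R_{4,\En}^{\ox n}(\rho\ox\sigma\ox\rho\ox\sigma)\bigr].
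\end{equation}
No further moment is needed, as the next lemma shows. Its proof is in
Appx.~\ref{app:framework}.

\begin{lemma}\label{lem:copies}
Let $1\le\gamma\le3$, and suppose that $B_{n,\En}\le\gamma^n$ for all input
pairs. Then, for all $\rho,\sigma$ and all $N_M\ge1$,
\begin{equation}\label{eq:variance}
\Var[X_M]\le\Bigl(\gamma^{n/2}+\frac{3^{n/2}}{N_M}\Bigr)^2 .
\end{equation}
With $N_M=\lceil(3/\gamma)^{n/2}\rceil$, Eq.~\eqref{eq:goal} is achieved using
$N\le10\,(3\gamma)^{n/2}/(\delta\ve^2)$ copies per party.
\end{lemma}

\section{Main Results}\label{sec:main}

We first reduce the fourth moment to a problem on one site, and then solve
that problem for each ensemble.

\subsection{Reduction to a single site}

The two statements of this subsection are proved in Appx.~\ref{app:site}. The
observable $O=\bF+Q$ has a negative eigenvalue, so contracting it against part
of a state need not leave a positive operator. We therefore replace it by
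$M:=\bI-Q$ and define
\begin{equation}
\nu_n(\rho,\sigma):=\tr\bigl[(M_1\ox\cdots\ox M_n)(\rho\ox\sigma)\bigr].
\end{equation}

\begin{lemma}\label{lem:positive}
The operator $M$ is positive semidefinite, and
$B_{n,\En}(\rho,\sigma)\le\bE[\nu_n(\rho,\sigma)^2]$ for all states
$\rho,\sigma$.
\end{lemma}

For a random frame $(x,y,z)$, let $u:=(x+y)/\sqrt2$ and $v:=(x-y)/\sqrt2$. Put
$\theta_{\Cl}:=1$ and $\theta_{\Ha}:=1/2$, and for $a,b\in\mathbb R^3$ define
\begin{equation}\label{eq:G}
G_{\En}(a,b):=\bE\bigl[a_u^2b_v^2+a_v^2b_u^2
+\theta_{\En}(1-a_z^2)(1-b_z^2)\bigr].
\end{equation}

\begin{proposition}\label{prop:induction}
For all $n$-qubit states $\rho$ and $\sigma$,
\begin{equation}
\bE[\nu_n(\rho,\sigma)^2]\le c_{\En}^{\,n},
\qquad
c_{\En}:=1+\tfrac12\max_{|a|,|b|\le1}G_{\En}(a,b).
\end{equation}
\end{proposition}

In both ensembles the maximum equals $G_{\En}(0,0)=\theta_{\En}$.
Appx.~\ref{app:ensembles} checks this and deduces the next two theorems.

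\subsection{DIPE with the single-qubit Clifford ensemble}

\begin{theorem}\label{thm:clifford}
For every $n\ge1$,
\begin{equation}
\max_{\rho,\sigma}B_{n,\Cl}(\rho,\sigma)=\Bigl(\frac32\Bigr)^n,
\end{equation}
and $\rho=\sigma$ is a maximizer whenever it is a product of Pauli
eigenstates. For every $\gamma\in[3/2,3]$, the allocation
$N_M=\lceil(3/\gamma)^{n/2}\rceil$ achieves Eq.~\eqref{eq:goal} with at most
$10\,(3\gamma)^{n/2}/(\delta\ve^2)$ copies per party. In particular,
$10\sqrt{4.5^n}/(\delta\ve^2)$ copies suffice.
\end{theorem}

This contains Thm.~3 of Ref.~\cite{hwx} and settles the first open question in
its conclusions. The choice $\gamma=7/4$ gives Cor.~4 of that paper.

\subsection{DIPE with the single-qubit Haar ensemble}

\begin{theorem}\label{thm:haar}
For every $n\ge1$ and all $n$-qubit states $\rho$ and $\sigma$,
\begin{equation}
B_{n,\Ha}(\rho,\sigma)\le\Bigl(\frac54\Bigr)^n .
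\end{equation}
For every $\gamma\in[5/4,3]$, the allocation
$N_M=\lceil(3/\gamma)^{n/2}\rceil$ achieves Eq.~\eqref{eq:goal} with at most
$10\,(3\gamma)^{n/2}/(\delta\ve^2)$ copies per party. In particular,
$10\sqrt{3.75^n}/(\delta\ve^2)$ copies suffice.
\end{theorem}

The choice $\gamma=4/3$ gives Thm.~6 of Ref.~\cite{hwx} in full, including its
allocation $N_M=\lceil(3/2)^n\rceil$ and its count $O(2^n/(\delta\ve^2))$. The
choice $\gamma=1.26782$ gives the sharper version in Appx.~D\,3 of that paper.

\section{Conclusions}

One induction yields the worst-case guarantees for both ensembles, with no
numerical certificate, third-moment estimate, or stabilizer formalism. The
Haar ensemble does better because it randomizes the phase of one off-diagonal
matrix entry, which halves the mean square of its real part. The results of
Ref.~\cite{hwx} on kernel optimality and on independent Pauli shadows are
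separate from these guarantees, and we have neither used nor revisited them.

The Clifford fourth-moment maximum is now known exactly. For Haar sampling,
products of Bell pairs give $(29/20)^{n/2}$~\cite{hwx}, so the best base lies
between $\sqrt{29/20}\approx1.204$ and $5/4$. We do not determine it, and we
prove no lower bound on the number of copies.

\begin{thebibliography}{99}

\bibitem{anshu} A.~Anshu, Z.~Landau, and Y.~Liu,
\emph{Distributed quantum inner product estimation},
in Proc.\ STOC 2022, pp.~44--51.

\bibitem{elben} A.~Elben \emph{et al.},
\emph{Cross-platform verification of intermediate scale quantum devices},
Phys.\ Rev.\ Lett.\ \textbf{124}, 010504 (2020).

\bibitem{wu} B.~Wu \emph{et al.},
\emph{State similarity in modular superconducting quantum processors with
classical communications}, arXiv:2506.01657.

\bibitem{zheng} C.~Zheng, K.~Wang, X.~Yu, P.~Xu, and Z.~Zhang,
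\emph{Distributed quantum inner product estimation with structured random
circuits}, npj Quantum Inf.\ \textbf{12}, 94 (2026), arXiv:2506.19574.

\bibitem{acharya} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu,
\emph{Sublinear copies suffice for fidelity estimation with Pauli
measurements}, arXiv:2609.35547.

\bibitem{hwx} Z.~Huang, K.~Wang, and P.~Xu,
\emph{Worst-case sample complexity bounds for distributed inner product
estimation with local randomized measurements}, arXiv:2605.14256.
Numbering follows the version dated November 24, 2026.

\bibitem{king} C.~King,
\emph{Maximal $p$-norms of entanglement breaking channels},
arXiv:quant-ph/0212057.

\bibitem{knr} C.~King, M.~Nathanson, and M.~B.~Ruskai,
\emph{Multiplicativity properties of entrywise positive maps},
arXiv:quant-ph/0409181.

\bibitem{zch} H.~Zhu, L.~Chen, and M.~Hayashi,
\emph{Additivity and non-additivity of multipartite entanglement measures},
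arXiv:1002.2511.

\bibitem{hm} A.~W.~Harrow and A.~Montanaro,
\emph{Testing product states, quantum Merlin--Arthur games and tensor
optimization}, J.~ACM \textbf{60}, 3 (2013).

\bibitem{gretton} A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf, and
A.~Smola, \emph{A kernel two-sample test},
J.~Mach.\ Learn.\ Res.\ \textbf{13}, 723 (2012).

\end{thebibliography}

\appendix

\section{From the fourth moment to the copy count}\label{app:framework}

\subsection{Proof of Lem.~\ref{lem:copies}}

As a matrix, $f$ is the $n$th tensor power of
$\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)\succeq0$. Hence
$f(\bm s,\bm t)=\phi_{\bm s}\cdot\phi_{\bm t}$ for some real vectors
$\phi_{\bm s}$, and $X_M=\alpha\cdot\beta$ with
$\alpha:=N_M^{-1}\sum_j\phi_{\bm s_j}$ and
$\beta:=N_M^{-1}\sum_k\phi_{\bm t_k}$. Put
$S_\rho:=\bE[\alpha\alpha^T\mid U]$ and $S_\sigma:=\bE[\beta\beta^T\mid U]$,
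and give random symmetric matrices the norm $\|S\|:=(\bE\tr[S^2])^{1/2}$. Given
$U$, the vectors $\alpha$ and $\beta$ are independent. The Cauchy--Schwarz
inequality therefore gives
\begin{equation}
\Var[X_M]\le\bE[X_M^2]=\bE\tr[S_\rho S_\sigma]\le\|S_\rho\|\,\|S_\sigma\|.
\end{equation}
Alice's shots are independent and identically distributed given $U$, so
\begin{equation}
S_\rho=\Bigl(1-\frac1{N_M}\Bigr)\bar\phi\bar\phi^T+\frac1{N_M}\Sigma,
\qquad
\bar\phi:=\bE[\phi_{\bm s}\mid U],
\quad
\Sigma:=\bE[\phi_{\bm s}\phi_{\bm s}^T\mid U].
\end{equation}
Let $\bm s,\bm s'$ be independent shots on $\rho$ in the same setting. Then
$|\bar\phi|^2=\bE[f(\bm s,\bm s')\mid U]$, so
$\|\bar\phi\bar\phi^T\|^2=B_{n,\En}(\rho,\rho)\le\gamma^n$. Also
$\|\Sigma\|^2=\bE[f(\bm s,\bm s')^2]\le3^n$ by Eq.~\eqref{eq:second}. The
triangle inequality gives $\|S_\rho\|\le\gamma^{n/2}+3^{n/2}/N_M$. The same
holds for $S_\sigma$, which proves Eq.~\eqref{eq:variance}.

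For $N_M=\lceil(3/\gamma)^{n/2}\rceil\le2(3/\gamma)^{n/2}$ we get
$\Var[X_M]\le4\gamma^n$. By Chebyshev's inequality, Eq.~\eqref{eq:goal} holds
with $N_U=\lceil4\gamma^n/(\delta\ve^2)\rceil\le5\gamma^n/(\delta\ve^2)$.
Multiplying the bounds on $N_M$ and $N_U$ finishes the proof. \qed

\section{Reduction to a single site}\label{app:site}

\subsection{Proof of Lem.~\ref{lem:positive}}

Conjugation by $V\ox V$ fixes $\bF$ and takes $Q$ to
$Z\ox Z-\frac12(X\ox X+Y\ox Y)$. This operator has eigenvalue $1$ on
$\ket{00}$ and $\ket{11}$, eigenvalue $-2$ on $\ket{01}+\ket{10}$, and
eigenvalue $0$ on the singlet $\ket{01}-\ket{10}$. Thus $M=\bI-Q\succeq0$ and
$\bF Q=Q\bF=Q$. Since $\bE[Q]=0$,
\begin{equation}
T:=\bE[M\ox M]=\bI+\bE[Q\ox Q]\succeq0,
\qquad
R_{4,\En}=\bF\ox\bF+\bE[Q\ox Q].
\end{equation}
It follows that $R_{4,\En}=(\bF\ox\bF)\,T=T\,(\bF\ox\bF)$. Hence
\begin{equation}
T^{\ox n}-R_{4,\En}^{\ox n}
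=\bigl(\bI-(\bF\ox\bF)^{\ox n}\bigr)\,T^{\ox n}\succeq0,
\end{equation}
because the two factors commute and are positive semidefinite. Taking the
trace against $\rho\ox\sigma\ox\rho\ox\sigma$ proves the lemma. \qed

\subsection{Proof of Prop.~\ref{prop:induction}}

We use induction on $n$, starting from $\nu_0=1$. Let $n\ge1$ and
$K:=c_{\En}^{\,n-1}$. Let $\rho_1,\sigma_1$ be the reduced states on
$A_1,B_1$, with Bloch vectors $a,b$. Contract all other sites to obtain the
random two-qubit operator
\begin{equation}
\tau:=\tr_{2,\dots,n}\bigl[(\bI\ox M_2\ox\cdots\ox M_n)(\rho\ox\sigma)\bigr].
\end{equation}
It is positive semidefinite because every $M_\ell$ is, and it is independent
of the frame $(x,y,z)$ of the first site. Write $\av W:=\tr[W\tau]$ and
\begin{equation}
m:=\av{\bI},
\qquad
\Delta:=\av{P_{xx}}-\av{P_{yy}}.
\end{equation}
Then $\nu_n=m-\av Q$. By cyclic symmetry $\bE[m\av Q]=0$. For the same reason,
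the three numbers $\av{P_{xx}},\av{P_{yy}},\av{P_{zz}}$ have a common mean
square $\kappa$, and their pairwise products have a common mean $\kappa'$.
Expanding the squares gives $\bE[\av Q^2]=\frac32(\kappa-\kappa')$ and
$\bE[\Delta^2]=2(\kappa-\kappa')$. Therefore
\begin{equation}\label{eq:split}
\bE[\nu_n^2]=\bE\bigl[m^2+\tfrac34\Delta^2\bigr]
=\bE\bigl[m^2+\tfrac14\Delta^2\bigr]+\tfrac12\bE[\Delta^2].
\end{equation}
We bound the two terms on the right separately.

\medskip
\textbf{Use of the induction hypothesis.}
For unit vectors $d,e$, let $\Pi_d:=(\bI+P_d)/2$ and
$p(d,e):=\av{\Pi_d\ox\Pi_e}$. By the definition of $\tau$,
\begin{equation}
p(d,e)=\nu_{n-1}\bigl(\tr_{A_1}[\Pi_d\rho],\,\tr_{B_1}[\Pi_e\sigma]\bigr).
\end{equation}
The two arguments are positive semidefinite, with traces $(1+a_d)/2$ and
$(1+b_e)/2$. Let $q(d,e):=(1+a_d)(1+b_e)/4$, and let $\bE'$ denote the mean
over $U_2,\dots,U_n$. Since $\nu_{n-1}$ is bilinear, the induction hypothesis
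gives $\bE'[p(d,e)^2]\le Kq(d,e)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:transfer}
\bE'[p(d,e)\,p(d',e')]\le K\,q(d,e)\,q(d',e')
\end{equation}
for all unit vectors $d,e,d',e'$. Now $q$ is the value of $p$ when $\tau$ is
replaced by $\rho_1\ox\sigma_1$. So \emph{a quadratic form in the numbers
$p(d,e)$ with nonnegative coefficients has $\bE'$-mean at most $K$ times its
value at $\tau=\rho_1\ox\sigma_1$.}

\medskip
\textbf{The first term.}
We have $m\pm\av{P_{de}}=2p(d,\pm e)+2p(-d,\mp e)$. Hence
\begin{equation}
m^2+\av{P_{de}}^2
=\tfrac12\bigl(m+\av{P_{de}}\bigr)^2+\tfrac12\bigl(m-\av{P_{de}}\bigr)^2
\end{equation}
is such a quadratic form, and $\bE'[m^2+\av{P_{de}}^2]\le K(1+a_d^2b_e^2)$.
The identity $P_{xx}-P_{yy}=P_{uv}+P_{vu}$ gives
$\frac14\Delta^2\le\frac12\av{P_{uv}}^2+\frac12\av{P_{vu}}^2$. We apply the
preceding bound with $(d,e)=(u,v)$ and $(v,u)$, and then average over the
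frame:
\begin{equation}\label{eq:first}
\bE\bigl[m^2+\tfrac14\Delta^2\bigr]
\le K\Bigl(1+\tfrac12\bE\bigl[a_u^2b_v^2+a_v^2b_u^2\bigr]\Bigr).
\end{equation}

\medskip
\textbf{The second term.}
Let $w:=\av{(P_x+iP_y)\ox(P_x+iP_y)}$, so that $\Delta=\operatorname{Re}w$.
Use the basis $U_1^\dagger\ket0,U_1^\dagger\ket1$ on both qubits. In this
basis $P_x+iP_y=2\ket0\!\bra1$, and so $w=4\bra{11}\tau\ket{00}$. The
$2\times2$ principal minors of $\tau$ are nonnegative, which gives
\begin{equation}
|w|^2\le16\,\bra{00}\tau\ket{00}\,\bra{11}\tau\ket{11}
=16\,p(z,z)\,p(-z,-z).
\end{equation}
By Eq.~\eqref{eq:transfer}, $\bE'[|w|^2]\le K(1-a_z^2)(1-b_z^2)$.

Under Clifford sampling we use $\Delta^2\le|w|^2$. Under Haar sampling,
rotating the frame about $z$ by $\pi/4$ preserves its law and multiplies $w$
by $-i$. The real and imaginary parts of $w$ then have the same mean square,
so $\bE[\Delta^2]=\frac12\bE[|w|^2]$. In both cases
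\begin{equation}\label{eq:secondterm}
\bE[\Delta^2]\le K\,\theta_{\En}\,\bE\bigl[(1-a_z^2)(1-b_z^2)\bigr].
\end{equation}

\medskip
Substituting Eqs.~\eqref{eq:first} and~\eqref{eq:secondterm} into
Eq.~\eqref{eq:split} gives
$\bE[\nu_n^2]\le K\bigl(1+\frac12G_{\En}(a,b)\bigr)\le c_{\En}^{\,n}$. \qed

\section{The single-qubit Clifford and Haar ensembles}\label{app:ensembles}

Let $|a|,|b|\le1$. Cyclic symmetry gives $\bE[a_z^2]=|a|^2/3$, and likewise
for $b$. So the inequality $G_{\En}(a,b)\le\theta_{\En}$ is equivalent to
\begin{equation}\label{eq:scalar}
\bE\bigl[a_u^2b_v^2+a_v^2b_u^2+\theta_{\En}\,a_z^2b_z^2\bigr]
\le\frac{\theta_{\En}}3\bigl(|a|^2+|b|^2\bigr).
\end{equation}
Once this is proved, Lem.~\ref{lem:positive} and Prop.~\ref{prop:induction}
give $B_{n,\En}\le(1+\theta_{\En}/2)^n$. Lem.~\ref{lem:copies} then gives the
copy counts in both theorems.

\subsection{Proof of Thm.~\ref{thm:clifford}}

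Here $\theta_{\Cl}=1$. By the arithmetic--geometric mean inequality, the left
side of Eq.~\eqref{eq:scalar} is at most $\frac12(h(a)+h(b))$, where
$h(a):=\bE[a_u^4+a_v^4+a_z^4]$. We have
$a_u^4+a_v^4=\frac12(a_x^4+a_y^4)+3a_x^2a_y^2$, so cyclic symmetry yields
\begin{equation}
h(a)=\bE\bigl[2a_z^4+3a_x^2a_y^2\bigr]
\le\tfrac23\,\bE\bigl[3a_z^4+6a_x^2a_y^2\bigr]
=\tfrac23|a|^4\le\tfrac23|a|^2 .
\end{equation}
This proves Eq.~\eqref{eq:scalar}, and hence $B_{n,\Cl}\le(3/2)^n$.

If $\rho=\sigma$ is a product of Pauli eigenstates, the trace that is squared
in Eq.~\eqref{eq:B} is a product of $n$ independent factors. Each equals $2$
with probability $1/3$ and $1/2$ otherwise, so its mean square is
$\frac43+\frac16=\frac32$. The bound is therefore attained. \qed

\subsection{Proof of Thm.~\ref{thm:haar}}

Here $\theta_{\Ha}=1/2$. Each of $(u,v)$, $(v,u)$, $(z,x)$, and $(z,y)$ is a
uniformly random orthonormal pair. The left side of Eq.~\eqref{eq:scalar}
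therefore equals
\begin{equation}
\bE\bigl[a_z^2\bigl(b_x^2+b_y^2+\tfrac12b_z^2\bigr)\bigr]
\le\tfrac13|a|^2|b|^2
\le\tfrac16\bigl(|a|^2+|b|^2\bigr).
\end{equation}
This proves Eq.~\eqref{eq:scalar}, and hence $B_{n,\Ha}\le(5/4)^n$. \qed

\end{document}
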